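# Exact Graph Recovery for the Generalized Nonparanormal

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized nonparanormal vector is a Gaussian vector whose coordinates have passed through unknown, possibly non-monotone functions. Existing theory relates its precision matrix to the Gaussian graph only approximately, and only under weak dependence. We prove that if each function has finitely many strictly monotone pieces, then the observed law determines the Gaussian correlation matrix up to signs, and hence determines the graph. No smoothness, genericity or weak dependence is assumed. The recovery is Hölder stable, uniformly over functions with a given number of pieces, so a rank-based algorithm learns bounded-degree graphs on $d$ nodes from $O(\log d)$ samples. For analytic functions with no axis of symmetry, and variables that are not nearly isolated, the same algorithm attains the Gaussian rate $\sqrt{\log d/n}$. With symmetric functions, the error can be of order $n^{-1/4}$. With infinitely many pieces, identifiability fails: smooth functions with isolated turning points can make any nondegenerate Gaussian pair exactly independent.

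## 1 Introduction

The zeros of a Gaussian precision matrix describe a graph, and much work on graphical models aims to carry this fact beyond the Gaussian. The standard route is to let $X\sim\mathcal N(0,R)$, with $R$ a positive definite correlation matrix, and to observe
$$Z=f(X)=(f_1(X_1),\dots,f_d(X_d))$$
for unknown functions $f_i$. The *latent graph* joins $i$ and $j$ when $\Gamma_{ij}\neq0$, where $\Gamma=R^{-1}$.

For strictly monotone $f_i$, this is the nonparanormal of Liu et al. (2009). Rank correlations then estimate $R$ entrywise at the Gaussian rate $\sqrt{\log d/n}$ (Liu et al., 2012; Xue and Zou, 2012). These methods depend on the fact that monotone maps preserve or reverse order.

Shah, Lladser and Morrison (2025) drop monotonicity and call the resulting model the *generalized nonparanormal* (GNPN). Building on Morrison et al. (2022), they show that when $\Gamma$ is nearly diagonal and the $f_i$ satisfy a derivative bound, the precision matrix of $Z$ is to first order a rescaling of $\Gamma$. They then estimate the latent graph by thresholding. Their error term does not decrease with the sample size, and the off-diagonal first-order term vanishes for even $f_i$. It is therefore left open whether the law of $Z$ determines the latent graph at all. As in their experiments, this graph is our target. For non-injective $f_i$, it can differ from the Markov structure of $Z$ itself (Han et al., 2014).

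Piecewise monotone transformations have also been used to construct copulas (Quessy, 2024; Hofert and Pang, 2025; McNeil et al., 2025). For the known transformation $f_i(x)=|x|$, Abas (2026, Theorem 10.1) recovers $R$ up to signs from low-order moments, under a condition on its zero pattern. We know of no general identifiability theorem, or convergence rate, for unknown non-injective transformations.

This paper supplies both. Let $\mathcal F_k$ be the class of functions $\mathbb R\to\mathbb R$ that are strictly monotone on each of at most $k$ open intervals covering all but finitely many points. The intervals are unknown, and the functions need not be continuous. We prove the following.

- The law of $Z$ determines $R$ up to signs, with a Hölder estimate that is uniform over $\mathcal F_k$ (Theorem 5). We also describe exactly which parameters give the same law (Theorem 6).
- A bounded-degree latent graph can be learned from $O(\log d)$ samples. For asymmetric analytic functions, the rate of the monotone theory is retained (Theorems 8 and 9).
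- Asymmetry cannot be dropped from the rate (Proposition 10), and the finiteness of $k$ cannot be dropped from identifiability (Theorem 11).

### 1.1 Example

For $0<a<1/2$, consider
$$R_\pm=\begin{pmatrix}1&a&0&\pm a\\ a&1&a&0\\ 0&a&1&a\\ \pm a&0&a&1\end{pmatrix}.$$
Then $R_-^{-1}=(2I-R_-)/(1-2a^2)$, whose graph is a four-cycle. The matrix $R_+^{-1}$ is circulant with first row $(1-2a^2,\,-a,\,2a^2,\,-a)/(1-4a^2)$, so its graph is complete.

Let $f_i(x)=x^2$ for all $i$. Once any coordinate is deleted, the two Gaussians differ only by sign changes. The two GNPN laws therefore have the same trivariate marginals, and so the same covariance, precision and rank correlation matrices. None of these matrices can determine the graph, however weak the dependence. The full laws do differ, and we will show that no other choice of piecewise strictly monotone functions can make them agree.

Section 2 proves an algebraic property of Gaussian densities. Section 3 turns it into stability and identifiability, and Section 4 sharpens the estimate for analytic functions. Section 5 gives the algorithm, Section 6 examines the limits of the assumptions, and Section 7 concludes.

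## 2 Gaussian Densities after General Diagonal Substitutions

We work in a fixed dimension $m\ge2$. A *sign matrix* is a diagonal matrix with entries $\pm1$. An index is *isolated* in $R$ if its row has no nonzero off-diagonal entry.

If the $f_i$ had smooth inverse branches, the density of $Z$ would be a finite sum of terms
$$T_l(t)=c_l\exp\!\big(-\tfrac12y_l^\top\Gamma_ly_l\big)\prod_{i=1}^m y_{li}'(t_i),\qquad y_l=(y_{l1}(t_1),\dots,y_{lm}(t_m)),\tag{1}$$
where $\Gamma_l=R_l^{-1}$. This section determines how such terms can cancel when the $y_{li}$ are formal power series.

Let $\mathcal A\subset\mathbb C[[t_1,\dots,t_m]]$ be the ring of finite sums of products $u_1(t_1)\cdots u_m(t_m)$. It is closed under differentiation. Write $q\sim\tilde q$ if $\partial_i\partial_j(q-\tilde q)=0$ for all $i\ne j$. In that case $e^{q-\tilde q}\in\mathcal A$. The first lemma uses the shortest-relation argument that is classical in differential algebra.

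**Lemma 1.** *If $P_l,q_l\in\mathcal A$ and the finite sum $\sum_lP_le^{q_l}$ vanishes, then so does the sum over each $\sim$-class.*

*Proof.* Merge each class into one term. If the claim fails, there is a relation with nonzero coefficients and pairwise inequivalent exponents. Take a shortest one. It has at least two terms, and $\partial_i\partial_j(q_2-q_1)\ne0$ for some $i\neq j$.

The operator $P_1\partial_i-(\partial_iP_1+P_1\partial_iq_1)$ kills the first term. By minimality it kills every term, so
$$P_1P_2Q=P_2\,\partial_iP_1-P_1\,\partial_iP_2,\qquad Q:=\partial_i(q_2-q_1).\tag{2}$$

View these as series in $t_i$ over the fraction field $\mathbb B$ of the series in the other variables. Some coefficient $b$ of $Q$ is nonconstant, and hence transcendental over $\mathbb C$. Valuations extend to field extensions, so $\mathbb B$ has a valuation $v$ that is trivial on $\mathbb C$ and has $v(b)<0$.

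The coefficients of a nonzero $P\in\mathcal A$ span a finite-dimensional complex space. Elements with distinct valuations are linearly independent, so the coefficients have a least valuation, which we call $v(P)$. Considering the first coefficients that attain the minimum gives $v(P\tilde P)=v(P)+v(\tilde P)$. Also $v(\partial_iP)\ge v(P)$. Thus (2) gives $v(Q)\ge0$, which contradicts $v(b)<0$. ∎

Call a real polynomial $p(y,R)$, in a vector $y$ and a symmetric matrix $R$ with unit diagonal, *invariant* if

1. $p(Dy,DRD)=p(y,R)$ for every sign matrix $D$, and
2. $p(y,R)$ does not depend on $y_i$ when $i$ is isolated in $R$.

Invariant polynomials form an algebra. It contains $y_iR_{ii_1}R_{i_1i_2}\cdots R_{i_hj}y_j$ for every walk from $i$ to $j$ along one or more off-diagonal positions.

**Lemma 2.** *In (1), let $c_l\in\mathbb C$ and $y_{li}\in\mathbb C[[t_i]]$, and let the $R_l$ be invertible complex symmetric matrices with unit diagonal. If $\sum_lT_l=0$, then $\sum_lp(y_l,R_l)T_l=0$ for every invariant $p$.*

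*Proof.* We split the terms into groups with zero sum on which $p(y_l,R_l)$ does not depend on $l$.

Discard the zero terms, so that every $y'_{li}\neq0$. By Lemma 1, we may assume that $(\Gamma_l)_{ij}\,y_{li}'(t_i)\,y_{lj}'(t_j)$ is independent of $l$ for all $i\ne j$. All $R_l$ then have the same set $V$ of non-isolated indices. For $i\in V$, each $y'_{li}$ is a nonzero multiple of $y_{1i}'$.

From now on, restrict vectors and matrices to $V$. With $s_i=y_{1i}-y_{1i}(0)$, we have $y_l=A_ls+\beta_l$, where $A_l$ is constant, diagonal and invertible, and $\beta_l$ is constant. Hence
$$T_l=U_l\exp\!\big(-\tfrac12s^\top A_l\Gamma_lA_ls-s^\top A_l\Gamma_l\beta_l\big)\prod_{i\in V}s_i',$$
where $U_l$ involves only the variables outside $V$.

The substitution $s_i\mapsto s_i(t_i)$ is injective on power series, as one sees from the lexicographically least monomial. Exponentials of distinct polynomials without constant term are linearly independent. So the terms with a given value of $(A_l\Gamma_lA_l,\ A_l\Gamma_l\beta_l)$ sum to zero.

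Let $l$ and $h$ belong to one such group, and put $D=A_hA_l^{-1}$. Then $R_h=DR_lD$ and $\beta_h=D\beta_l$, so $y_h=Dy_l$. The unit diagonals force $D^2=I$. Invariance now gives $p(y_h,R_h)=p(y_l,R_l)$. ∎

## 3 Estimates of the Latent Correlation, $R$

Let $\mathcal R_m(\lambda)$ be the set of $m\times m$ correlation matrices with least eigenvalue at least $\lambda>0$. Write $\phi_R$ for the Gaussian density and $F_{R,f}$ for the distribution function of $Z$. Signs can be absorbed into $f$, so the natural loss is
$$\operatorname{dist}(R,\tilde R)=\min_D\|\tilde R-DRD\|_{\rm HS},$$
where the minimum is over sign matrices.

There are two obstacles to using Lemma 2. Two laws may agree only approximately, and the inverse branches of the $f_i$ may be singular. Lemma 3 removes the first obstacle. Lemma 4 removes the second, by replacing the true branches with smooth curves along which the two distribution functions still nearly agree.

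Lemma 3 is an instance of the differential Nullstellensatz (Ritt, 1950). Algebraic finiteness was used in a similar spirit, for finite-dimensional families, by Belkin and Sinha (2010).

**Lemma 3.** *Fix $m$, the number of terms in (1), and an invariant $p$. There are positive integers $M,r,C$ with the following property. Let the $R_l$ be positive definite correlation matrices and the $y_{li}$ real $C^r$ functions. Suppose that, at some point, $L\ge2$ bounds in absolute value the entries of each $\Gamma_l$, the weights $W_l=c_l\exp(-y_l^\top\Gamma_ly_l/2)$, and the derivatives of each $y_{li}$ of orders $0,\dots,r$. Then, at that point,*
$$\Big|\sum_lp(y_l,R_l)T_l\Big|^M\le L^C\max_{|\nu|<r}\Big|\partial^\nu\sum_lT_l\Big|.$$

*Proof.* Treat the $W_l$, the entries of $R_l$ and $\Gamma_l$, and all derivatives $y_{li}^{(j)}$ as indeterminates, keeping the matrices symmetric and the diagonal of $R_l$ equal to one. The rule $\partial_iW_l=-(\Gamma_ly_l)_i\,y_{li}'W_l$ makes each $\partial^\nu\sum_lT_l$ a polynomial. Let $\mathfrak I$ be the ideal generated by all these polynomials and by the entries of $R_l\Gamma_l-I$.

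A complex zero of $\mathfrak I$ specifies the Taylor coefficients of formal series with $\sum_lT_l=0$. By Lemma 2, the polynomial $\Sigma=\sum_lp(y_l,R_l)T_l$ vanishes at that zero.

Over $\mathbb C$, in countably many variables, a polynomial vanishing at all zeros of an ideal has a power in the ideal (Lang, 1952). Hence $\Sigma^M\in\mathfrak I$ for some $M$. This membership is a single identity involving finitely many generators and variables. Evaluating it gives the inequality. ∎

We use the following form of the Yomdin–Gromov lemma (Binyamini and Novikov, 2019, Theorem 1). Let $S\subset[0,1]^q$ be semialgebraic of dimension $\mu$, defined by polynomials whose degrees sum to $\beta$. Then $S$ is covered by the images of at most $\mathrm{poly}_q(\beta)\,r^\mu$ maps $\varphi:(0,1)^\mu\to S$ with $|\partial^\nu\varphi|\le\nu!$ for $|\nu|\le r$.

**Lemma 4.** *For each $m,q,r$ there is a constant $C$ with the following property. Let $K_1,\dots,K_m\subset[-1,1]^q$ be compact and connected. Let $P$ be a real polynomial of degree at most $N$, where $N\ge2$, with $|P|\le\epsilon$ on $\prod_iK_i$. Given two points in each $K_i$, there are paths $\gamma_i$ in $[-1,1]^q$ joining them such that $|P|\le N^C\epsilon$ on $\prod_i\gamma_i$. Each path consists of at most $N^C$ arcs $[0,1]\to\mathbb R^q$ of $C^r$ norm at most $C$.*

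*Proof.* Put $K'=K_2\times\dots\times K_m$. Let $v_1,\dots,v_b$ be a basis for the restrictions to $K'$ of polynomials of degree at most $N$, so that $b\le(N+1)^{mq}$. Choose $\eta_1,\dots,\eta_b\in K'$ to maximize $|\det(v_h(\eta_j))|$. Cramer's rule gives $\sup_{K'}|v|\le\sum_j|v(\eta_j)|$ for every such polynomial $v$. Therefore the compact set
$$S_1=\Big\{\xi\in[-1,1]^q:\ \sum_jP(\xi,\eta_j)^2\le b\epsilon^2\Big\}$$
contains $K_1$, and $|P|\le b\epsilon$ on $S_1\times K'$.

Repeat this for each factor in turn, using the sets already enlarged. We obtain compact semialgebraic sets $S_i\supset K_i$, defined by polynomials whose degrees sum to $O(N)$, with $|P|\le N^C\epsilon$ on $\prod_iS_i$.

Cover $S_i$ by at most $N^C$ charts with bounded derivatives up to order $r+1$. They extend to $C^r$ maps from the closed cube into $S_i$. Since $K_i$ is connected and the images are closed, the two given points are linked by a chain of distinct images in which consecutive members meet. In each chart of the chain, take the image of a segment from a preimage of the entry point to a preimage of the exit point. ∎

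**Theorem 5 (Uniform stability).** *For all $k,m$ there is $\alpha=\alpha(k,m)>0$ such that, for all $R,\tilde R\in\mathcal R_m(\lambda)$ and $f,\tilde f\in\mathcal F_k^m$,*
$$\operatorname{dist}(R,\tilde R)\le C(k,m,\lambda)\,\|F_{R,f}-F_{\tilde R,\tilde f}\|_\infty^{\alpha}.\tag{3}$$
*Moreover, for each invariant $p$ and all $z\in[-\infty,\infty]^m$,*
$$\Big|\mathbb E\big[p(X,R)1_{\{Z\le z\}}\big]-\mathbb E\big[p(\tilde X,\tilde R)1_{\{\tilde Z\le z\}}\big]\Big|\le C\,\|F_{R,f}-F_{\tilde R,\tilde f}\|_\infty^{\alpha},\tag{4}$$
*where now $C$ and $\alpha$ may also depend on $p$.*

*Proof.* We first prove (4). Let $\epsilon>0$ be any upper bound for the distance between the distribution functions, and put $L=\log(1/\epsilon)$. We may assume that $\epsilon$ is small in terms of $k,m,\lambda,p$. Restricting either expectation in (4) to the latent cube $[-L,L]^m$ changes it by at most $Ce^{-L^2/4}\le\epsilon/2$.

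*Step 1: level curves.* Divide $[-L,L]$ into $k$ intervals $I_{ia}$ with $f_i$ strictly monotone on each interior. Let $\sigma_{ia}=\pm1$ be the direction of monotonicity. Let $e_{ia}$ be the left endpoint if $\sigma_{ia}=1$, and the right endpoint otherwise.

Up to endpoints, $I_{ia}\cap\{f_i\le z_i\}$ is the interval between $e_{ia}$ and a point $x_{ia}(z_i)$. Strict monotonicity makes $x_{ia}$ continuous on $[-\infty,\infty]$, with $x_{ia}(-\infty)=e_{ia}$. For arbitrary $x=(x_{ia})$, define
$$G_p(x)=\sum_{a\in\{1,\dots,k\}^m}\Big(\prod_i\sigma_{ia_i}\Big)\int_{e_{1a_1}}^{x_{1a_1}}\!\!\cdots\int_{e_{ma_m}}^{x_{ma_m}}p(y,R)\,\phi_R(y)\,dy.$$
At $x_{ia}=x_{ia}(z_i)$, this equals the restricted expectation.

Define $\tilde G_p$ likewise. Regard $\Delta_p=G_p-\tilde G_p$ as a function of the $m$ vectors $\xi_i=(x_{ia},\tilde x_{ia})_a\in\mathbb R^{2k}$. The curves $K_i=\{\xi_i(z_i):z_i\in[-\infty,\infty]\}$ are compact and connected, and $|\Delta_1|\le2\epsilon$ on their product.

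*Step 2: smoothing.* The function $\xi\mapsto\Delta_1(L\xi)$ is entire, and it is bounded by $e^{CL^2}$ on the complex polydisc of radius 2. Its Taylor polynomial of degree $N=\lceil L^3\rceil$ approximates it on the unit cube to within $e^{CL^2}2^{-N}\le\epsilon$.

Take $M,r$ from Lemma 3 with $2k^m$ terms, and apply Lemma 4 with smoothness $2(r+m)$. After rescaling, we obtain paths from $\xi_i(-\infty)$ to $\xi_i(z_i)$. Each has at most $L^C$ arcs, and $|\Delta_1|\le L^C\epsilon$ on the product of the paths.

Choose one arc $\gamma_i$ from each path, and set $w_p(t)=\Delta_p(\gamma_1(t_1),\dots,\gamma_m(t_m))$. Then $\|w_1\|_\infty\le L^C\epsilon$ and $\|w_1\|_{C^{2(r+m)}}\le L^C$. The interpolation inequality $\|w\|_{C^j}^2\le C\|w\|_\infty\|w\|_{C^{2j}}$ on the cube gives
$$\|w_1\|_{C^{r+m}}\le L^C\epsilon^{1/2}.$$

*Step 3: integration.* Differentiating the definition of $G_p$ gives
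$$\partial_1\cdots\partial_mw_p=\sum_lp(y_l,R_l)T_l,$$
with $2k^m$ terms of the form (1) that do not depend on $p$, and with $R_l\in\{R,\tilde R\}$. Lemma 3 bounds this sum by $L^C\epsilon^{1/(2M)}$.

Integrate over $t$ and sum over all choices of arcs. Since $\Delta_p$ vanishes whenever some $\xi_i=\xi_i(-\infty)$, the result telescopes to $\Delta_p(\xi_1(z_1),\dots,\xi_m(z_m))$. Its size is therefore at most $L^C\epsilon^{1/(2M)}\le C\epsilon^{1/(3M)}$. This proves (4).

*Step 4: the correlation matrix.* Put $\Pi(R,Y)=\prod_D\|Y-DRD\|_{\rm HS}^2$, where $D$ runs over sign matrices. Its coefficients as a polynomial in $Y$ are finitely many invariant polynomials in $R$. Apply (4) to each of them, with every $z_i=\infty$. Since $\Pi(\tilde R,\tilde R)=0$,
$$\operatorname{dist}(R,\tilde R)^{2^{m+1}}\le\Pi(R,\tilde R)-\Pi(\tilde R,\tilde R)\le C\epsilon^{\alpha'}$$
for some $\alpha'=\alpha'(k,m)>0$. This proves (3). ∎

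Estimate (4) also shows how much of $f$ is determined.

**Theorem 6 (Identifiability).** *Let $R,\tilde R$ be positive definite $d\times d$ correlation matrices, and let $f,\tilde f\in\mathcal F_k^d$. The two GNPN laws coincide if and only if $\tilde R=DRD$ for a sign matrix $D$ such that $g(x)=\tilde f(Dx)$ satisfies the following on each connected component $V$ of the latent graph.*

1. *If $V=\{i\}$, then $f_i(X_i)$ and $g_i(X_i)$ have the same law.*
2. *If $|V|\ge2$, then $\{g_V(x),g_V(-x)\}=\{f_V(x),f_V(-x)\}$ for almost every $x\in\mathbb R^V$.*

*In particular, the law determines the latent graph. If at least two of the $f_i$ with $i\in V$ are not almost everywhere even, condition 2 says that either $g_V=f_V$ almost everywhere or $g_V=f_V(-\,\cdot)$ almost everywhere.*

*Proof.* The conditions are sufficient because the components are independent and $X_V$ has the same law as $-X_V$.

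Conversely, suppose that the laws coincide. By (3), $\tilde R=DRD$ for some $D$. Then $f(X)$ and $g(X)$ have the same law, which gives condition 1.

Let $|V|\ge2$. Any $i,j\in V$, equal or not, are joined by a walk of positive length along nonzero off-diagonal entries of $R$. At this $R$, every monomial of even degree in $y_V$ is thus a nonzero multiple of an invariant polynomial. By (4), the function
$$1_{\{f_V(x)\le z\}}-1_{\{g_V(x)\le z\}}$$
is orthogonal to all even polynomials in Gaussian $L^2$. Its even part therefore vanishes almost everywhere. Taking all rational $z$ gives condition 2.

For the last assertion, let $E_i=\{x:f_i(x)\neq f_i(-x)\}$. On $E_i$, write $g_i(x)=f_i(s_i(x)x)$ with $s_i(x)=\pm1$. Off $E_i$, both signs are valid. For $i\ne j$, condition 2 gives $s_i(x_i)=s_j(x_j)$ almost everywhere on $E_i\times E_j$. If two of the $E_i$ have positive measure, all these signs equal one constant. ∎

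## 4 Linear Estimates for Analytic Transformations

We next show that the exponent in (3) is one when the true functions are analytic and asymmetric. The competing functions remain arbitrary members of $\mathcal F_k$.

Call $\mathcal G\subset\mathcal F_k$ a *regular family* if

- each $g\in\mathcal G$ is real analytic and has no axis of symmetry, meaning that $g(c-x)\not\equiv g(x)$ for every $c$;
- every sequence in $\mathcal G$ has a subsequence along which $g_n'\to g'$ locally uniformly and $\arctan g_n\to\arctan g$ uniformly, for some $g\in\mathcal G$.

The second condition holds for every finite family, so $\{x,\ x^3,\ x^7,\ x^3-x^2\}$ is regular. So is any compact set of polynomials that all have the same odd degree.

We first linearize the model. Fix $f\in\mathcal G^m$, a matrix $R\in\mathcal R_m(\lambda)$ with no isolated index, and finite sets $\Xi_i\subset\mathbb R$. These sets will contain the locations where a competitor has very short extra pieces.

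Choose a nondegenerate interval $J_i=[z_i^0,z_i^1]$ in the range of $f_i$ that avoids $f_i(\Xi_i)$, the limits $f_i(\pm\infty)$, and the critical values of $f_i$. This is possible because these values form a closed countable set. Over $J_i$, the function $f_i$ has finitely many analytic inverse branches $x_{ia}$, with directions $\sigma_{ia}$.

Let $\phi$ be the standard normal density. For $z\in\prod_iJ_i$, put
$$\begin{aligned}
Q_R(z)&=\mathbb P(z_j^0<Z_j\le z_j\text{ for all }j),\\
\Psi_i(x;z_{-i})&=\mathbb P(z_j^0<Z_j\le z_j\text{ for all }j\ne i\mid X_i=x),\\
\psi_{ia}(z)&=\sigma_{ia}\,\phi(x_{ia}(z_i))\,\Psi_i(x_{ia}(z_i);z_{-i}).
\end{aligned}$$
Let $(\omega_{ib})_b$ be a basis for the span of the $\Psi_i(\xi;\cdot)$ with $\xi\in\Xi_i$. For a symmetric matrix $H$ with zero diagonal, write $\partial_H$ for the derivative with respect to $R$ in direction $H$, and define
$$\Lambda(H,u,w)=\partial_HQ_R(z)+\sum_{i,a}u_{ia}(z_i)\psi_{ia}(z)+\sum_{i,b}w_{ib}(z_i)\omega_{ib}(z_{-i}).$$

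**Lemma 7.** *(a) If $u,w$ are analytic and $\partial_1\cdots\partial_m\Lambda(H,u,w)=0$ on an open box, then $H=0$ and $u=0$ there.*

*(b) The $J_i$ can be shrunk so that, for every $i$ and every $z_i\in J_i$, the functions $\psi_{ia}(z_i,\cdot)$ and $\omega_{ib}$ together are linearly independent.*

*Proof.* (a) Expand the identity at a point. For each tuple of branches $a$, it has a term with exponent $q_a=-y^\top\Gamma y/2$, where $y_i=x_{ia_i}(z_i)$, and with coefficient in $\mathcal A$. The terms involving $w$ have the same form, but with one $y_i$ constant. No index is isolated, so their exponents are not equivalent to any $q_a$.

Suppose $q_a\sim q_{\tilde a}$. Then $x_{i\tilde a_i}=cx_{ia_i}+c'$ for each $i$, with real constants $c\neq0$ and $c'$ depending on $i$. By analyticity, $f_i(cx+c')\equiv f_i(x)$. If $|c|\ne1$, iteration toward the fixed point makes $f_i$ constant. The case $c=-1$ is excluded by asymmetry. If $c=1$ and $c'\neq0$, then $f_i$ is periodic, which is impossible in $\mathcal F_k$. Hence $\tilde a=a$.

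By Lemma 1, the term indexed by $a$ vanishes on its own. With $v_i(y_i)=u_{ia_i}(z_i)$, this says that $\partial_H\phi_R+\operatorname{div}(v\phi_R)=0$, that is,
$$\tfrac12y^\top\Gamma H\Gamma y-\tfrac12\operatorname{tr}(\Gamma H)+\operatorname{div}v-v^\top\Gamma y=0.$$
Applying $\partial_i\partial_j$ with $i\neq j$ gives $(\Gamma H\Gamma)_{ij}=\Gamma_{ij}(v_i'+v_j')$. Every index has a neighbor, so $v=Ay+\beta$ with $A$ constant and diagonal.

The quadratic terms now give $H=RA+AR$. Its diagonal is that of $2A$, so $A=0$ and $H=0$. The linear terms give $\beta=0$.

(b) The Gram matrix of these functions in $L^2(\prod_{j\ne i}J_j)$ is analytic in $z_i$. If it were always singular, it would have a nonzero analytic kernel vector near a point of maximal rank. The $u$-part of this vector is nonzero, because the $\omega_{ib}$ are independent. This contradicts (a). So the Gram matrix is invertible on a subinterval of $J_i$.

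Shrinking the other intervals does no harm. Indeed, the $\Psi_i(x;\cdot)$ satisfy the same linear relations as their mixed derivatives in $z_{-i}$, which are analytic and do not depend on the base points $z_j^0$. ∎

**Theorem 8 (Linear stability).** *Let $\mathcal G\subset\mathcal F_k$ be regular, and let $\tau>0$. Suppose that $f\in\mathcal G^m$ and that every row of $R\in\mathcal R_m(\lambda)$ has an off-diagonal entry of magnitude at least $\tau$. Then, for all $\tilde R\in\mathcal R_m(\lambda)$ and $\tilde f\in\mathcal F_k^m$,*
$$\operatorname{dist}(R,\tilde R)\le C(k,m,\lambda,\tau,\mathcal G)\,\|F_{R,f}-F_{\tilde R,\tilde f}\|_\infty.$$

*Proof.* Otherwise there are admissible pairs $(R^n,f^n)$ and $(\tilde R^n,\tilde f^n)$ whose distribution functions are at distance $\epsilon_n<\operatorname{dist}(R^n,\tilde R^n)/n$.

*Step 1: a common limit.* Pass to a subsequence along which $(R^n,f^n)\to(R,f)$, $\tilde R^n\to\tilde R$, and the breakpoints of $\tilde f_i^n$ converge in $[-\infty,\infty]$. By Helly's theorem, we may also assume that $\tilde f_i^n$ converges between the limiting breakpoints to a piecewise monotone, possibly infinite, function $\tilde f_i$.

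The pair $(\tilde R,\tilde f)$ generates the same law as $(R,f)$. Its marginals are atomless and finite, so $\tilde f\in\mathcal F_k^m$. By Theorem 6, after a fixed change of signs, $\tilde R=R$ and $\tilde f=f$ almost everywhere. Let $\Xi_i$ be the set of finite limiting breakpoints. Monotonicity and the continuity of $f_i$ make $\tilde f_i^n\to f_i$ locally uniformly off $\Xi_i$.

Choose the $J_i$ as in Lemma 7(b). For large $n$, both $f_i^n$ and $\tilde f_i^n$ are strictly monotone near each $x_{ia}(J_i)$. They cross the level $z_i$ there at points $x_{ia}^n(z_i)$ and $\tilde x_{ia}^n(z_i)$, which converge uniformly to $x_{ia}(z_i)$. The function $f_i^n$ takes values in $J_i$ nowhere else. The function $\tilde f_i^n$ may also take them on a *stray set*, which lies in shrinking neighborhoods of $\Xi_i\cup\{\pm\infty\}$. Define
$$\eta_n=\|\tilde R^n-R^n\|_{\rm HS}+\sum_{i,a}\|\tilde x_{ia}^n-x_{ia}^n\|_\infty,\qquad H^n=\frac{\tilde R^n-R^n}{\eta_n},\qquad u^n_{ia}=\frac{\tilde x^n_{ia}-x^n_{ia}}{\eta_n}.$$
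Then $\eta_n\to0$ and $\epsilon_n=o(\eta_n)$.

*Step 2: expansion.* Put
$$\mu_i=1_{\{z_i^0<\tilde f_i^n\le z_i\}}-1_{\{z_i^0<f_i^n\le z_i\}}.$$
This function is supported on the stray set and on boundedly many intervals of length at most $\eta_n$. Comparing marginals gives $|\int\mu_i\phi|\le2\epsilon_n$. Since $\mu_i\ge0$ on the stray set, it follows that $\int|\mu_i|\phi=O(\eta_n)$.

The two models assign to the box $\prod_i(z_i^0,z_i]$ probabilities that differ by at most $2^m\epsilon_n$. Expand this difference in $\tilde R^n-R^n$ and in the $\mu_i$. For a standard Gaussian pair with correlation $\rho$, hypercontractivity (Nelson, 1973) gives
$$\mathbb E|g(X)h(Y)|\le\|g\|_{1+|\rho|}\|h\|_{1+|\rho|}.$$
Terms with two or more factors $\mu_i$ are therefore $O(\eta_n^{2/(2-\lambda)})=o(\eta_n)$.

In a term with one factor, $\mu_i\phi$ is integrated against a conditional probability that converges uniformly to $\Psi_i$. This probability also tends to zero as $|x|\to\infty$, uniformly in large $n$ and in $z$, because the sets $(f_j^n)^{-1}(J_j)$ are uniformly bounded and $i$ is not isolated. Stray mass near infinity thus contributes $o(\eta_n)$. Stray mass near $\xi\in\Xi_i$ contributes a multiple of $\Psi_i(\xi;\cdot)$, up to $o(\eta_n)$.

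Dividing by $\eta_n$, we obtain uniformly bounded functions $w^n_{ib}(z_i)$ such that, uniformly in $z$,
$$\Lambda(H^n,u^n,w^n)-\sum_{i,a}u_{ia}^n(z_i^0)\,\psi_{ia}(z_i^0,z_{-i})=o(1).\tag{5}$$

*Step 3: compactness.* Fix $i$. Integrate (5) over $z_{-i}$ against the dual basis of the functions in Lemma 7(b). This basis is analytic in $z$. The result expresses each $u_{ia}^n(z_i)$ and $w_{ib}^n(z_i)$, up to $o(1)$, as integrals of fixed analytic functions against bounded coefficients that do not depend on $z_i$.

These integrals are holomorphic and uniformly bounded on a fixed complex neighborhood of $J_i$. By Montel's theorem, a subsequence of $(H^n,u^n,w^n)$ converges uniformly to some $(H,u,w)$ with $u,w$ analytic and
$$\|H\|_{\rm HS}+\sum_{i,a}\|u_{ia}\|_\infty=1.$$
Each subtracted term in (5) omits a variable, so the limit satisfies $\partial_1\cdots\partial_m\Lambda(H,u,w)=0$. This contradicts Lemma 7(a). ∎

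## 5 Learning the Latent Independence Structure: An Algorithm

Every subvector of a GNPN vector is again GNPN, so the preceding estimates apply to small sets of variables when $d$ is large. We combine them with conditional covariance tests and an exhaustive neighborhood search. Both devices come from the Gaussian literature (Anandkumar et al., 2012; Misra et al., 2020).

| Input | Meaning |
|---|---|
| $k$ | Upper bound on the number of monotone pieces |
| $s$ | Upper bound on the degree of the latent graph |
| $\lambda$ | Lower bound on the eigenvalues of $R$ |
| $\theta$ | Lower bound on $\lvert\Gamma_{ij}\rvert/\sqrt{\Gamma_{ii}\Gamma_{jj}}$ over edges |

**Algorithm 1.** Start from $n$ independent samples of $Z$.

1. *Ranks.* Replace each variable by its ranks.
2. *Local fits.* For each set $S$ needed below, choose $(R^{[S]},f^{[S]})\in\mathcal R_{|S|}(\lambda)\times\mathcal F_k^{|S|}$ to minimize, up to $1/n$, the uniform distance between its distribution function and the empirical distribution function of the ranks in $S$.
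3. *Partners.* Let $j(i)\neq i$ maximize $|R^{[\{i,j\}]}_{ij}|$. For nonempty $S$ with $|S|\le s+2$, put $S^+=S\cup j(S)$, and let $\hat R_S$ be the restriction of $R^{[S^+]}$ to $S$.
4. *Conditional covariances.* For $|A|\le s$ and distinct $i,j\notin A$, estimate the magnitude of $c_{ij|A}=R_{ij}-R_{iA}R_{AA}^{-1}R_{Aj}$ by substituting $\hat R_{A\cup\{i,j\}}$.
5. *Neighborhoods.* For each $i$, return a smallest $A$ for which all these estimates are below $\lambda^{3/2}\theta/2$.

The algorithm makes $O(d^{s+2})$ fits, each involving at most $2s+4$ variables.

**Theorem 9.** *There are $\alpha=\alpha(k,s)>0$ and $C=C(k,s,\lambda)$ such that the following holds for all $d\ge2$, $R\in\mathcal R_d(\lambda)$, $f\in\mathcal F_k^d$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$,*
$$\max_{|S|\le s+2}\operatorname{dist}(\hat R_S,R_S)\le C\Big(\frac{\log(d/\delta)}n\Big)^{\alpha/2}.$$
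*If the latent graph satisfies the bounds $s$ and $\theta$, then on this event Algorithm 1 recovers it exactly, provided that $n\ge C\theta^{-2/\alpha}\log(d/\delta)$.*

*(b) Suppose also that $f_i=h_i\circ g_i$, with $h_i$ any strictly increasing function and $g_i$ in a regular family $\mathcal G$, and that $\max_{j\ne i}|R_{ij}|\ge\tau>0$ for every $i$. Then (a) holds with $\alpha=1$, and with $C$ depending also on $\mathcal G$ and $\tau$.*

*Proof.* In dimension $m$, the empirical distribution function deviates from the true one by more than $t$ with probability at most $C_me^{-nt^2}$ (Kiefer, 1961). Put $\epsilon=\sqrt{\log(d/\delta)/n}$. By a union bound, with probability at least $1-\delta$, the deviation is at most $C\epsilon$ for all sets of at most $2s+4$ variables.

For each variable, some increasing homeomorphism of $\mathbb R$ sends the observations to their ranks. Such maps preserve both $\mathcal F_k$ and uniform distances between distribution functions. Hence each $R^{[S]}$ belongs to a model within $C\epsilon$ of $F_{R_S,f_S}$. Theorem 5 gives the bound in (a).

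In (b), the ranks are those of $g(X)$, so we may take $f=g$. If $\epsilon$ is below a suitable constant, the pairwise fits have error at most $\tau/4$, and so $|R_{i,j(i)}|\ge\tau/2$. Theorem 8 then applies to every $S^+$. For larger $\epsilon$, the bound is trivial.

It remains to check step 5. Let $N$ be the true neighborhood of $i$. Then $X_i=\sum_{j\in N}b_jX_j+\zeta$, where $\zeta$ is independent of $X_{-i}$ and $b_j=-\Gamma_{ij}/\Gamma_{ii}$. The diagonal entries of $\Gamma$ lie in $[1,1/\lambda]$, so $|b_j|\ge\theta\sqrt\lambda$.

If $A\supset N$, every $c_{ij|A}$ vanishes. Otherwise, with $B=N\setminus A$,
$$(c_{ij|A})_{j\in B}=\operatorname{Cov}(X_B\mid X_A)\,b_B.$$
This covariance matrix has eigenvalues at least $\lambda$, so some $|c_{ij|A}|\ge\lambda^{3/2}\theta$.

Finally, $|c_{ij|A}|$ is unchanged by sign matrices and is Lipschitz on $\mathcal R_{|A|+2}(\lambda)$. At the stated sample size, its estimation error is below $\lambda^{3/2}\theta/2$. Exactly the supersets of $N$ then pass the test, and the smallest is $N$. ∎

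The algorithm uses neither $\mathcal G$ nor $\tau$. Under the conditions of (b), it adapts to the sample size $\theta^{-2}\log d$ that is familiar from Gaussian data.

## 6 Practical Considerations

We now show that the two main restrictions on the transformations reflect real obstacles.

### 6.1 Sample Efficiency near Symmetric Transformations

Near an even function, the model inherits the singularity of two-component normal mixtures with unknown variance (see Wu and Yang, 2020).

**Proposition 10.** *Fix $0<\rho<1$. For every $n$ there are two bivariate GNPN models, with quadratic transformations tending to $x^2$ and correlations tending to $\rho$, such that every estimator of $|R_{12}|$ has expected error at least $c(\rho)\,n^{-1/4}$ under one of them.*

*Proof.* Let $(X_1,X_2)$ have correlation $\rho$, let $\xi$ be independent of it, and let $v>0$ be small. Observe
$$\big((\sqrt{1-v^2}\,X_1+v\xi)^2,\ X_2^2\big).$$
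If $\xi$ is standard normal, this is GNPN with $f_1=f_2=x^2$ and correlation $\rho\sqrt{1-v^2}$. If $\xi$ is a uniform sign, then by symmetry it is GNPN with $f_1(x)=(\sqrt{1-v^2}\,x+v)^2$, $f_2(x)=x^2$ and correlation $\rho$.

Put $t=v^2/\big(v^2+(1-v^2)(1-\rho^2)\big)$. Before squaring, condition on $X_2$ and expand in Hermite polynomials. The $\chi^2$ divergence of the second law from the first is
$$\sum_{j\ge1}\frac{t^j}{j!}\Big(\frac{\mathrm{He}_j(1)+\mathrm{He}_j(-1)}2\Big)^2=O(v^8),$$
because the first three terms vanish. Squaring cannot increase the divergence.

Take $v$ to be a small multiple of $n^{-1/8}$. The two samples are then within total variation $1/2$, while the correlations differ by at least $\rho v^2/2$. Le Cam's two-point bound gives the claim. ∎

### 6.2 Applicability with Infinitely Many Turning Points

Gaussian tails are light, so one might expect finitely many pieces on each bounded interval to suffice. They do not.

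**Theorem 11.** *Let $(X,Y)$ be a nondegenerate Gaussian pair. There are bounded $C^\infty$ functions $f,g$, strictly monotone on each interval of a locally finite partition of $\mathbb R$, such that $f(X)$ and $g(Y)$ are independent.*

The same functions give the same law when applied to an independent pair with the same marginals. In this larger class, even a single edge is not identifiable.

*Proof.* We may assume that the density is proportional to $\exp(-x^2/2-y^2/2+\rho xy)$, with $0<\rho<1$. Let $\nu$ be the common marginal. The density relative to $\nu\otimes\nu$ is $\sum_{n\ge0}h_n(x)h_n(y)$, where
$$h_n(x)=c\sqrt{\rho^n/n!}\;x^ne^{-\rho^2x^2/2}.$$
For bounded $u$, put $\ell(u)=(\int uh_n\,d\nu)_{n\ge0}$. Then $\mathbb E[u(X)v(Y)]=\ell(u)\cdot\ell(v)$, where the dot is the bilinear product on square-summable sequences.

Let $\mathcal S$ be the Banach space of complex sequences with norm $\|e\|=\sup_n(n!)^{1/4}|e_n|$. The map $h=(h_n):\mathbb C\to\mathcal S$ is entire.

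*Step 1: cancelling errors in $\mathcal S$.* By Mehler's formula, the Lebesgue density of $(X,Y)$ is $c'\sum_n\beta^n\varphi_n(x)\varphi_n(y)$ for some $0<\beta<1$. Here the $\varphi_n$ are dilated Hermite functions, which are uniformly bounded and orthonormal in $L^2(dx)$. Hence $\|u\|_\infty\le C^N\|\ell(u)\|_2$ on the real span of the first $N$ of them.

For $j=0,1,\dots$, choose $\chi_j$ in the real span of the first $2j+2$ such that

- $\int\chi_j\,d\nu=0$,
- the first $j$ coordinates of $\ell(\chi_j)$ vanish, and
- the vectors $\ell(\chi_0),\dots,\ell(\chi_j)$ are orthonormal.

This requires $2j+1$ linear conditions and a normalization, so it is possible, and $\|\chi_j\|_\infty\le C^{j+1}$.

For $e\in\mathcal S$, put $b_j(e)=e\cdot\ell(\chi_j)$. The vanishing coordinates give $|b_j(e)|\le C\|e\|(j!)^{-1/4}$. Therefore
$$B_\pm e=\sum_{j\ge0}\big[\pm e_j\chi_{2j}+b_j(e)(\chi_{2j+1}-\chi_j)\big]$$
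defines two bounded linear maps from $\mathcal S$ to bounded functions of mean zero. The vector $e-\sum_jb_j(e)\ell(\chi_j)$ is orthogonal to every $\ell(\chi_j)$. Writing $b=b(e)$ and $\tilde b=b(\tilde e)$, we obtain
$$\big(e+\ell(B_+e)\big)\cdot\big(\tilde e+\ell(B_-\tilde e)\big)=(e\cdot\tilde e-b\cdot\tilde b)-e\cdot\tilde e+b\cdot\tilde b=0\tag{6}$$
for all $e,\tilde e\in\mathcal S$.

*Step 2: constructing the level sets.* Let $K=\max\|B_\pm\|$ and $\epsilon=1/(24K)$. Take a locally finite partition of $\mathbb R$ into bounded intervals $I$. Let $x_I:[0,1]\to\bar I$ be the monotone map that carries Lebesgue measure to $\nu(\cdot\mid I)$, chosen to be increasing and decreasing on alternate intervals.

The Gaussian quantile function is analytic. We can therefore choose the intervals so short that each $x_I$ extends holomorphically to $|t|\le3$, with $\|h(x_I(t))-h(x_I(0))\|\le\epsilon$ there.

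Let $B$ be either of $B_\pm$. For complex $|z|<2$ and $\|e\|<1/K$, define
$$s_I=z+\int_0^1(Be)(x_I(t))\,dt,$$
$$\Theta(z,e)=\sum_I\nu(I)\left[\int_0^{s_I}h(x_I(t))\,dt-\int_0^1\big(z+(Be)(x_I(t))\big)\,h(x_I(t))\,dt\right].$$
Subtracting the constant $h(x_I(0))$ from $h$ does not change the bracket. Thus $\Theta$ is holomorphic with values in $\mathcal S$, and $\|\Theta\|\le6\epsilon=1/(4K)$.

By Cauchy's estimate, $\Theta(z,\cdot)$ is a contraction of the ball $\|e\|\le1/(2K)$, with constant $1/2$. Its fixed point $e(z)$ is holomorphic in $z$ and real for real $z$. Also $e(0)=e(1)=0$, since $\Theta(0,0)=\Theta(1,0)=0$.

At the fixed point, $|s_I(z)-z|\le1/4$ for $|z|<2$. Hence $|s_I'-1|\le1/4$ on $[0,1]$, and each $s_I$ is an increasing analytic diffeomorphism of $[0,1]$. Define $f=(x_I\circ s_I)^{-1}$ on $I$. Because the directions alternate, $f$ is continuous. For $z\in[0,1]$, the function $u_z=1_{\{f\le z\}}-z$ satisfies
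$$\int u_z\,d\nu=\int Be(z)\,d\nu=0,\qquad \ell(u_z)=e(z)+\ell(Be(z)).$$
The second identity is the fixed point equation.

*Step 3: independence.* Construct $f$ from $B_+$ and $g$ from $B_-$. By (6), the indicators of $\{f(X)\le z\}$ and $\{g(Y)\le w\}$ are uncorrelated for all $z,w$. So $f(X)$ and $g(Y)$ are independent.

Both functions are analytic on each closed piece and equal 0 or 1 at the junctions. Compose them with a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at the endpoints. This makes them $C^\infty$ and preserves the other properties. ∎

## 7 Discussion

Folding each Gaussian coordinate finitely many times does not destroy the latent graph, whatever the strength of the dependence or the roughness of the transformations. The graph can be invisible in the observed precision matrix. At bounded degree, however, it is stably encoded in marginals of bounded size, and ranks suffice to recover it. Infinitely many folds can erase the dependence entirely.

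Several questions remain. We have not computed the uniform exponent in Theorem 5, although Proposition 10 shows that it is at most $1/2$ for $k\ge2$. The local fits in Algorithm 1 are nonconvex, and we make no claim about their practical cost. Our positive results do not cover flat pieces or periodic functions such as $\sin x$. By Theorem 11, an extension to the periodic case must use more than smoothness and the discreteness of the turning points.

## References

O. Abas. Random width and brightness: polyhedral density theory, reconstruction, and Gaussian identifiability. arXiv:2609.26202, 2026.

A. Anandkumar, V. Tan, F. Huang and A. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *J. Mach. Learn. Res.* 13, 2012.

M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

G. Binyamini and D. Novikov. Complex cellular structures. *Ann. of Math.* 190, 2019.

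F. Han, H. Qiu, H. Liu and B. Caffo. On the impact of dimension reduction on graphical structures. arXiv:1404.7547, 2014.

M. Hofert and Z. Pang. W-transforms: uniformity-preserving transformations and induced dependence structures. Preprint, 2025.

J. Kiefer. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* 11, 1961.

S. Lang. Hilbert's Nullstellensatz in infinite-dimensional space. *Proc. Amer. Math. Soc.* 3, 1952.

H. Liu, F. Han, M. Yuan, J. Lafferty and L. Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* 40, 2012.

H. Liu, J. Lafferty and L. Wasserman. The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* 10, 2009.

A. McNeil, J. Nešlehová and A. Smith. Measures and models of non-monotonic dependence. arXiv:2512.10828, 2025.

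S. Misra, M. Vuffray and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

R. Morrison, R. Baptista and E. Basor. Diagonal nonlinear transformations preserve structure in covariance and precision matrices. *J. Multivariate Anal.* 190, 2022.

E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

J.-F. Quessy. A general construction of multivariate dependence structures with nonmonotone mappings and its applications. *Statist. Sci.* 39, 2024.

J. F. Ritt. *Differential Algebra.* American Mathematical Society, 1950.

U. Shah, M. Lladser and R. Morrison. Conditional independence estimates for the generalized nonparanormal. arXiv:2508.11050, 2025.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

L. Xue and H. Zou. Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* 40, 2012.
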